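# SPARC: Near-Optimal Oracle Complexity for Group-Robust and Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-robust training and learning under constraints are saddle-point problems in which $m$ weights multiply $m$ smooth losses. A single loss with condition number $\kappa$ can be minimized with about $\sqrt\kappa$ gradients. With $m$ losses, the best known bound is of order $m+\sqrt{m\kappa}$, and its optimality is open. We introduce SPARC (**S**moothed, **P**reconditioned, **A**nchored **R**efinement with **C**uts), a deterministic method that needs only $\tilde O(m+\sqrt\kappa)$ oracle calls. It allows any convex set of weights, any convex penalty on the weights, and a non-smooth regularizer on the parameters. The bound is optimal up to logarithms.

For the maximum of $m$ convex, $L$-smooth, $G$-Lipschitz losses on a set of diameter $D$, SPARC needs $\tilde O(\sqrt{LD^2/\varepsilon}+\min\{m,(GD/\varepsilon)^{2/3}\})$ calls. Together with the subgradient method, this determines the deterministic complexity of worst-group learning for every $m$, up to logarithms.

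## 1 Introduction

Many learning tasks involve several losses at once. A model may have to perform well on each of several subpopulations [22], or minimize its error subject to fairness constraints [1]. These tasks take the form

$$
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x,y)+r(x)-\psi(y),\qquad f(x,y):=\ell_0(x)+\sum_{j=1}^m y_j\ell_j(x). \tag{SP}
$$

Here $x\in X\subset\mathbb R^d$ holds the model parameters and $y\in Y\subset\mathbb R^m$ holds group weights or Lagrange multipliers. The penalties $r$ and $\psi$ are convex and may be non-smooth. The basic example is the worst-group problem, in which $Y$ is the simplex and $\ell_0=\psi=0$:

$$
\min_{x\in X}\ \max_{1\le j\le m}\ell_j(x)+r(x). \tag{WG}
$$

We count calls to three oracles:

- A *forward call* returns all the values $\ell_0(x),\dots,\ell_m(x)$.
- A *backward call* returns the single vector $\nabla_x f(x,y)$ for a chosen $y\in Y$.
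- A *penalty call* returns $\psi(y)$ and a subgradient $\psi'(y)$.

The first two correspond to one forward and one backward pass of automatic differentiation. A full Jacobian therefore costs about $m$ calls.

Suppose that $\mathcal L$ is strongly convex in $x$, with condition number $\kappa$. Up to logarithms, the $x$-block alone requires $\sqrt\kappa$ calls and the $y$-block alone requires $m$ calls [18]. Nesting one solver inside the other costs $m\sqrt\kappa$. Fomin and Gasnikov [6] recently reduced this to $m+\sqrt{m\kappa}$, and left open whether the term $\sqrt{m\kappa}$ is optimal.

We show that for (SP) the two costs add. The difficulty is that the objective $\max_y\mathcal L(x,y)$ is badly conditioned in up to $m$ directions, and these directions rotate as $x$ moves. A preconditioner built at one point can be useless at another. SPARC chooses its iterates so that the total rotation is paid for by the decrease in the objective. One low-rank preconditioner, updated only when it fails a test, then serves for a whole stage of the method.

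### 1.1 Contributions

1. We solve (SP) with $\tilde O(m+\sqrt\kappa)$ oracle calls, or $\tilde O(m+\sqrt{LD^2/\varepsilon})$ calls without strong convexity. Both bounds are optimal up to logarithms. For $\kappa=m^2$, the cost drops from order $m^{3/2}$ to order $m$.
2. We determine the deterministic complexity of (WG) for all $m$, $L$, $G$ and $\varepsilon$, up to logarithms.
3. We prove that the gradient differences met in a stage all lie near one low-dimensional subspace, although the Jacobian of the losses changes at every step.

The question in [6] is posed for arbitrary concave dependence on $y$. We answer it when the coupling between $x$ and $y$ is affine in $y$, as it is in that paper's motivating applications. The case of non-affine coupling remains open. As in [6], we count oracle calls and treat other computation as free.

### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 states the upper and lower bounds. All proofs are in the appendix.

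### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_P^2=u^\top Pu$. The symbol $\nabla f(x,y)$ denotes the gradient in $x$, and $\ell=(\ell_1,\dots,\ell_m)$. Let $F(x)=\max_{y\in Y}\mathcal L(x,y)$, let $F_\star=\min_XF$, and define

$$
\operatorname{Gap}(\hat x,\hat y)=F(\hat x)-\min_{u\in X}\mathcal L(u,\hat y)\ \ge\ F(\hat x)-F_\star .
$$

The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of the logarithm $\Lambda$ defined in (6).

## 2 Related Work

**Saddle-point problems with a small block.** The accelerated minimax method of [20, Section 2.3] takes $\tilde O(\sqrt\kappa)$ steps, each of which uses the whole Jacobian. Cutting planes on the multipliers, combined with an accelerated inner solver, also multiply $\sqrt\kappa$ by at least $m$ [26, 6]. Certificate transport [6] avoids accurate inner solves and uses $O((m+\sqrt{m\kappa})\log(1/\varepsilon))$ calls. The same paper obtains an additive bound under two further assumptions: strong concavity in $y$ and weak coupling between the blocks.

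**Maxima of many losses.** Softmax smoothing [19] solves (WG) with $\tilde O(\sqrt{LD^2/\varepsilon}+GD/\varepsilon)$ calls. For *linear* losses, Kornowski and Shamir [13] proved a lower bound of $\tilde\Omega((GD/\varepsilon)^{2/3})$, and Karmarkar, O'Carroll and Sidford [10, 11] matched it. Their methods learn a model of one fixed matrix. Carmon et al. [5] treat nonlinear losses, but count queries to individual losses, and their bounds are at least linear in $m$.

**Preconditioning and cutting planes.** Several of our tools come from earlier work.

- Liu et al. [16] obtain rates of the form $k+\sqrt{\lambda_k/\mu}$ for quadratics by removing the top $k$ eigendirections.
- Scaled proximal steps in a lazily updated low-rank metric appear in [24]. That paper, like [25], bounds the mean squared change of component gradients by the suboptimality. Lemma 4.2 is an inequality of this kind.
- Obozov and Gasnikov [21] show that a gradient of a smooth function yields either descent or a cut with a large margin. Lemma 4.4 is a preconditioned composite version.
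- Cutting through centroids is classical [18, 2], and the margin analysis is related to Bayes point methods [7].
- The determinant count for rank-one updates follows [9], and [10] also updates a model only after a failed test.
- Dyadic checkpoints are used in robust interior-point methods [15]. Our smoothing is related to the entropic barrier [4], and Lemma B.1 adapts the strong self-concordance argument of [14].

The new step is Lemma 4.3, together with the anchoring rule that makes it hold.

### 2.1 Comparison with SPARC

**Table 1.** Total oracle calls, up to logarithms, with $Q=LD^2/\varepsilon$ and $\Gamma=GD/\varepsilon$. The last entry for [6] follows by adding a small quadratic.

| Method | (SP), strongly convex | (WG), convex |
|---|---|---|
| Full Jacobians or nested solvers | $m\sqrt\kappa$ | $m\sqrt Q$ |
| Softmax smoothing [19] | – | $\sqrt Q+\Gamma$ |
| Certificate transport [6] | $m+\sqrt{m\kappa}$ | $m+\sqrt{mQ}$ |
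| Matrix games [11] | – | $\Gamma^{2/3}$, linear losses only |
| **SPARC** | $m+\sqrt\kappa$ | $\sqrt Q+\min\{m,\Gamma^{2/3}\}$ |

The method of [6] has fewer logarithmic factors, and only $O(m\log(1/\varepsilon))$ of its calls are to the $y$-oracle. Our improvement is in the number of gradients and in the total.

## 3 SPARC: A Fast Algorithm for Learning with Several Losses

SPARC runs in stages, each of which halves the error. Algorithm 1 gives one stage. Its components are defined below, and the parameters $\theta,\delta,\tau,\lambda,\sigma$ are set in Section 4.1.

> **Algorithm 1: One stage of SPARC**
>
> **Input:** point $x_0\in X$, penalty model $\hat\psi$, accuracy $\eta$, radius $R$.
>
> **Initialize:** $t=0$, $P=\lambda I$, $K=\mathbb R^d$, and $X_R=\{u\in X:\|u-x_0\|\le R\}$.
>
> **Repeat:**
> 1. Let $z$ be the barycenter of $\gamma=\mathcal N(x_0,\sigma^2I)$ restricted to $K$.
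> 2. Compute the trial point $x$ of Section 3.2. Set $e=\nabla S(x)-\nabla S(x_t)$ and $\bar y=\bar y(x)$.
> 3. Apply the first rule whose condition holds.
>    - **Descent.** If $\Phi(x)\le\Phi(x_t)-\delta/4$, call NewAnchor$(x)$.
>    - **Model.** If $\psi(\bar y)>\hat\psi(\bar y)+\eta/4$, add the tangent plane of $\psi$ at $\bar y$ to $\hat\psi$, then call NewAnchor$(x_t)$.
>    - **Precondition.** If $\|e\|_{P^{-1}}^2>\delta/2$, set $P\leftarrow P+(2/\delta)ee^\top$.
>    - **Cut.** Otherwise, form $g$ by (4). Store $\bar y$ and $a(u)=\Phi(x)+\langle g,u-x\rangle$. Set $K\leftarrow K\cap\{u:\langle g,u-z\rangle\le0\}$.
>
> **Until** the stored pairs $(\bar y_i,a_i)$ admit convex weights $w_i$ with $\sum_iw_ia_i\ge\Phi(x_t)-\eta/4$ on $X_R$.
>
> **Return:** $\hat x=x_t$, $\hat y=\sum_iw_i\bar y_i$, and $\hat\psi$.

### 3.1 Smoothing

The *model* $\hat\psi\le\psi$ is the maximum of the tangent planes collected so far. Put $W_x(y)=f(x,y)-\hat\psi(y)$ and $\hat F(x)=\max_YW_x+r(x)$, so that $\hat F\ge F$. For a probability measure $\nu$ on $Y$, define

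$$
S(x)=\theta\log\int e^{W_x/\theta}\,d\nu,\qquad d\pi_x=e^{(W_x-S(x))/\theta}d\nu,\qquad \bar y(x)=\mathbb E_{\pi_x}y,\qquad \Phi=S+r .
$$

These objects always refer to the current model. Because $f$ is affine in $y$,

$$
\nabla S(x)=\mathbb E_{\pi_x}\nabla f(x,y)=\nabla f(x,\bar y(x)). \tag{1}
$$

Thus $S(x)$ and $\nabla S(x)$ cost one forward call and one backward call.

### 3.2 Scaled Proximal Step

Set $x(0)=x_t$. For $\alpha\in(0,1]$, let

$$
x(\alpha)=\arg\min_{u\in X}\Big\{\langle\nabla S(x_t),u\rangle+r(u)+\frac1{2\alpha}\|u-x_t-\alpha\tau(z-x_t)\|_P^2\Big\}. \tag{2}
$$

Solving (2) needs no further oracle calls. We measure the length of the step by the Bregman divergence

$$
b(\alpha)=S(x_t)-S(x(\alpha))-\langle\nabla S(x(\alpha)),x_t-x(\alpha)\rangle. \tag{3}
$$

If $b(1)\le2\delta$, take $\alpha=1$. Otherwise, use bisection to find $\alpha$ with $\delta\le b(\alpha)\le2\delta$. The *trial point* is $x=x(\alpha)$. Define

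$$
g=e+P\big(\tau(z-x_t)-(x-x_t)/\alpha\big). \tag{4}
$$

The optimality condition for (2) says that $g-\nabla S(x)$ is a subgradient at $x$ of $r$ plus the indicator function of $X$.

### 3.3 Anchors

For $t\ge1$, let $p(t)$ be $t$ with its lowest nonzero binary digit set to zero. The routine NewAnchor$(v)$ increases $t$ by one and searches the segment from $v$ to $x_{p(t)}$. It returns a point $x_t$ on this segment such that

$$
\Phi(x_t)\le\Phi(v),\qquad \langle\nabla S(x_t),x_{p(t)}-x_t\rangle+r(x_{p(t)})-r(x_t)\ge-\delta. \tag{5}
$$

The second condition ensures that the Bregman divergence between an anchor and its parent exceeds the decrease in the objective by at most $\delta$.

## 4 Theory

We first state the assumptions and the structural lemma. We then give the convergence theorems and the lower bounds.

### 4.1 Assumptions

**Assumption 1 (Convexity and smoothness).**

- The sets $X,Y$ are known, compact and convex, and $\operatorname{diam}X\le D$.
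- The function $r$ is known, convex and $G_r$-Lipschitz on $\mathbb R^d$.
- The losses are differentiable. For each $y\in Y$, the function $f(\cdot,y)$ is convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla f(x,y)\|\le G$ for $x\in X$.
- The function $\psi$ is convex. For all $x\in X$ and $y,y',y''\in Y$, both $|\langle\ell(x),y-y'\rangle|$ and $|\langle\psi'(y''),y-y'\rangle|$ are at most $B$.

**Assumption 2 (Strong convexity).** For each $y\in Y$, the function $\mathcal L(\cdot,y)$ is $\mu$-strongly convex on $X$. We write $\kappa=L/\mu$.

*Remark.* The $y$-oracle of [6] returns $f(x,y)-\psi(y)$ and $\ell(x)-\psi'(y)$. It simulates our forward and penalty oracles. Fix $(x^\circ,y^\circ)$ and absorb the tangent plane of $\psi$ at $y^\circ$ into the losses. A call at $(x,y^\circ)$ then gives the losses, and a call at $(x^\circ,y)$ gives the penalty. Unlike [6], we assume smoothness on all of $\mathbb R^d$, although we query only in $X$.

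For a target accuracy $\varepsilon$, let

$$
\Lambda=\log\Big(2+m+\frac{LD^2+(G+G_r)D+B}{\varepsilon}\Big). \tag{6}
$$

Every stage has $\varepsilon\le\eta\le e^{O(\Lambda)}\varepsilon$ and $R\le D$. We may assume $L\ge\varepsilon/D^2$, since enlarging $L$ to this value adds at most one to $LR^2/\eta$. We use two settings.

- **Setting I, for (SP).** The measure $\nu$ is uniform on $Y$ within its affine hull, and
$$N=\big\lceil3200\,m\log(3+32B/\eta)+\sqrt{LR^2/\eta}\,\big\rceil,\qquad\theta=100\eta/N,\qquad\lambda=C_0H^2L .$$
- **Setting II, for (WG).** The measure $\nu$ is uniform on the vertices of the simplex, and
$$N=\big\lceil3200\log(3m)+\sqrt{LR^2/\eta}+(GR/\eta)^{2/3}\big\rceil,\qquad\theta=\frac{\eta}{32\log(3m)},\qquad\lambda=C_0H^3\Big(L+\frac{G^2\delta}{\theta^2}\Big).$$

In both settings, $C_0$ is a sufficiently large absolute constant and

$$
\delta=\eta/N,\qquad\tau=4/N,\qquad H=\lceil\log_2(12N+1)\rceil,\qquad\rho=\tfrac14\sqrt{\eta N},\qquad\sigma^2=\rho^2/(4\lambda).
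$$

These choices give $100\delta\le\theta\le\eta/32$ and $H=O(\Lambda)$. We call a stage *admissible* if its input satisfies $\hat F(x_0)\le F_\star+2\eta$. The lemmas below concern an admissible stage under Assumption 1.

### 4.2 Gradient Drift

**Lemma 4.1 (Smoothing).** On $X$, we have $\hat F-\eta/8\le\Phi\le\hat F$ and $S(x)\le W_x(\bar y(x))$. Each Descent or Model step lowers the value of $\Phi$ at the current anchor by at least $\delta/4$. There are at most $12N$ such steps.

**Lemma 4.2 (Drift inequality).** Let $\hat\psi\le\hat\psi^+$ be two models, with smoothed functions $S$ and $S^+$. Let $\pi$ be the measure at $x$ under the first model, and $\pi^+$ the measure at $x^+$ under the second. Then

$$
\frac1{2L}\mathbb E_{\pi^+}\|\nabla f(x^+,y)-\nabla f(x,y)\|^2+\theta\,\mathrm{KL}(\pi^+\|\pi)\le S(x)-S^+(x^+)-\langle\nabla S^+(x^+),x-x^+\rangle .
$$

Both lemmas are proved in Appendix B.1. Lemma 4.2 charges the change in the Jacobian and the change in the weights to the same quantity. Summing it over the anchors leads to our main structural result.

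**Lemma 4.3 (Low-dimensional drift).** After any number of iterations, there is a subspace $E\subset\mathbb R^d$ of dimension $O(N\Lambda^5)$ such that every vector $e$ computed so far satisfies
$$\operatorname{dist}(e,E)^2\le\lambda\delta/8 .$$

The proof is in Appendix B.2. Spanning the Jacobians at all anchors could take order $Nm$ dimensions. Lemma 4.3 shows that $\tilde O(N)$ dimensions suffice at the accuracy that the method needs. The algorithm never computes $E$.

### 4.3 Convergence of SPARC

An iteration that changes neither the anchor nor the preconditioner produces a cut with a margin.

**Lemma 4.4 (Cut margin).** At a Cut step, $a(u)\le\mathcal L(u,\bar y)+\eta/4$ for all $u\in X$. If some $u$ satisfies $a(u)\le\Phi(x_t)-\eta/4$, then $g\ne0$ and
$$\langle g,z-u\rangle\ge\rho\|g\|_{P^{-1}} .$$

**Lemma 4.5 (One stage).** An admissible stage stops after $O(N\Lambda^7)$ oracle calls. With the returned model,
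$$\hat F(\hat x)\le\min_{u\in X_R}\mathcal L(u,\hat y)+\eta .$$

The proofs are in Appendices C.1 and C.2.

#### 4.3.1 General weights and penalties

**Theorem 4.1 (Additive complexity).** Under Assumption 1, SPARC in Setting I finds a pair with $\operatorname{Gap}(\hat x,\hat y)\le\varepsilon$ using
$$O\big((m+\sqrt{LD^2/\varepsilon})\,\Lambda^9\big)$$
oracle calls. If Assumption 2 also holds, it uses $O((m+\sqrt\kappa)\Lambda^9)$ calls.

The proof is in Appendix C.3. The constants $G$, $G_r$ and $B$ enter only through logarithms. The classical lower bounds of order $\sqrt\kappa$ and $m$ [18] use instances without coupling, which belong to (SP). The strongly convex bound is therefore optimal up to logarithms. Theorem 4.3 gives the same conclusion in the convex case.

**Corollary 4.1 (Learning with constraints).** Let $\ell_0,\dots,\ell_m$ be convex and $L_0$-smooth. Consider minimizing $\ell_0+r$ over $X$ subject to $\ell_j\le0$ for $1\le j\le m$. Suppose that an optimal multiplier has $\ell_1$-norm at most $M$. Then
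$$\tilde O\big(m+\sqrt{(1+M)L_0D^2/\varepsilon}\big)$$
calls suffice to make both the excess objective and every constraint violation at most $\varepsilon$.

#### 4.3.2 The worst-group problem

With many groups, the term $m$ can be replaced by a quantity that does not grow with $m$.

**Theorem 4.2 (Any number of groups).** Under Assumption 1, SPARC solves (WG) to $\operatorname{Gap}\le\varepsilon$ using
$$\tilde O\Big(1+\sqrt{LD^2/\varepsilon}+\min\big\{m,(GD/\varepsilon)^{2/3}\big\}\Big)$$
calls. If Assumption 2 also holds, it uses $\tilde O\big(1+\sqrt\kappa+\min\{m,(G^2/(\mu\varepsilon))^{1/3}\}\big)$ calls.

The proof is in Appendix C.3.

### 4.4 Lower Bounds

**Theorem 4.3.** Let $X$ be a Euclidean ball of diameter $D$, and let $r=0$. Suppose that a deterministic method makes $T$ calls and finds an $\varepsilon$-minimizer of every instance of (WG) with parameters $m,L,G$, in dimension $d\ge2T+2$. Then

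$$
T+1\ge c\min\Big\{\frac{G^2D^2}{\varepsilon^2},\sqrt{\frac{LD^2}{\varepsilon}}\Big\}+c\min\Big\{m,\frac{(GD/\varepsilon)^{2/3}}{\log^{1/3}(2m)}\Big\}.
$$

The two constructions are due to [8] and [13]. Appendix D reproduces them in order to track the dependence on $m$.

The subgradient method solves (WG) with $O(1+G^2D^2/\varepsilon^2)$ calls. Hence the better of that method and SPARC matches Theorem 4.3, up to logarithms, in every parameter regime.

## 5 Conclusion

When $m$ weights multiply smooth convex losses, the oracle costs of finding the weights and fitting the model add. For worst-group learning, this yields the deterministic oracle complexity up to logarithmic factors.

We have not optimized these factors or the arithmetic cost of the barycenters. Affine coupling is used both in (1) and in Lemma 4.3, and we do not know whether the additive bound holds without it.

# Appendix

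## A Auxiliary Results

We use the following known facts.

**(F1)** A log-concave probability measure gives mass at least $1/\mathrm e$ to every closed halfspace that contains its barycenter [17].

**(F2)** A real log-concave variable $Z$ with mean zero and variance at most one satisfies $\mathbb E\exp(c|Z|)\le2$ [17].

**(F3)** If $w$ is isotropic and log-concave in dimension at most $m$, then $\operatorname{Var}h(w)\le C_{\rm P}\,\mathbb E\|\nabla h(w)\|^2$ for smooth $h$, where $C_{\rm P}=C\log(m+1)$ [12].

**(F4)** A smooth path $\Sigma_s$ of positive definite matrices satisfies [3, Chapter 6]
$$\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|_F\le\int_0^1\|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\|_F\,ds .$$

**(F5)** Under a centered Gaussian measure, the mass of an intersection of symmetric slabs is at least the product of their masses [23].

**(F6)** If $h$ is convex and $L$-smooth on $\mathbb R^d$, then [20, Theorem 2.1.5]
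$$h(x)\ge h(x')+\langle\nabla h(x'),x-x'\rangle+\tfrac1{2L}\|\nabla h(x)-\nabla h(x')\|^2 .$$

**(F7)** For probability measures $\pi,\pi'$ and a function $h$, we have $\mathbb E_{\pi'}h\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi\exp h$. Both $2\,\mathrm{TV}(\pi',\pi)^2$ and $\|\sqrt{\pi'}-\sqrt\pi\|_2^2$ are at most $\mathrm{KL}(\pi'\|\pi)$.

## B Proofs for Gradient Drift

Write $S_t$ for the smoothed function in force while $x_t$ is the anchor, and $\pi_t$ for the corresponding measure at $x_t$. Let $U_t=S_t(x_t)+r(x_t)$.

### B.1 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.2.** The definition of the two densities gives

$$
\theta\,\mathrm{KL}(\pi^+\|\pi)=S(x)-S^+(x^+)-\mathbb E_{\pi^+}\big[f(x,y)-f(x^+,y)+\hat\psi^+(y)-\hat\psi(y)\big].
$$

Use $\hat\psi^+\ge\hat\psi$, apply (F6) to each $f(\cdot,y)$, and then use (1). ∎

Every trial point $x$ has $b(\alpha)\le2\delta$. Lemma 4.2 therefore gives

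$$
\mathbb E_{\pi_x}\|\nabla f(x,y)-\nabla f(x_t,y)\|^2\le4L\delta,\qquad\mathrm{KL}(\pi_x\|\pi_t)\le2\delta/\theta\le1/50. \tag{7}
$$

**Proof of Lemma 4.1.** Clearly $S(x)\le\max_YW_x$. In Setting II, $S(x)\ge\max_YW_x-\theta\log m$, and $\theta\log m\le\eta/8$.

In Setting I, the concave function $W_x$ has oscillation at most $2B$. Shrink $Y$ toward a maximizer of $W_x$ by the factor $s=\min\{1,\eta/(32B)\}$. The resulting set has $\nu$-measure at least $s^m$, and $W_x\ge\max_YW_x-\eta/16$ on it. Since $\theta m\log(1/s)\le\eta/32$, we obtain $\Phi\ge\hat F-\eta/8$.

In both settings, Jensen's inequality gives
$$S(x)=\mathbb E_{\pi_x}W_x-\theta\,\mathrm{KL}(\pi_x\|\nu)\le W_x(\bar y(x)).$$

The decrease at a Descent step follows from (5). Now consider a Model step, which can occur only in Setting I. Let $h$ be the new tangent plane, and let all other quantities refer to the old model. The function $f(x,\cdot)-h$ is affine, and its value at $\bar y$ is less than
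$$W_x(\bar y)-\eta/4\le S(x)-\eta/8 .$$
By (F1), this function is at most $S(x)-\eta/8$ with $\pi_x$-probability at least $1/\mathrm e$. The formula for the density also gives $\pi_x\{W_x<S(x)-3\theta\}\le\mathrm e^{-3}$. Hence the set on which
$$h-\hat\psi=W_x-(f(x,\cdot)-h)\ge\eta/8-3\theta\ge\theta$$
has $\pi_x$-measure at least $0.3$. By (7) and (F7), its $\pi_t$-measure is at least $0.2$. Adding $h$ to the model thus changes $S(x_t)$ by
$$\theta\log\mathbb E_{\pi_t}\exp\big(-(h-\hat\psi)_+/\theta\big)\le\theta\log\big(1-0.2(1-1/\mathrm e)\big)\le-\theta/10\le-\delta .$$
NewAnchor does not increase this value.

Finally, $U_0\le F_\star+2\eta$ and $U_t\ge F_\star-\eta/8$. The total decrease is at most $3\eta$, which allows at most $12N$ steps. ∎

### B.2 Proof of Lemma 4.3

We first show that a small relative entropy permits only a few large changes in covariance.

**Lemma B.1 (Covariance drift).** Let $q_0,q_1$ be log-concave probability densities on a convex body of dimension at most $m$, with covariances $\Sigma_0,\Sigma_1$. Suppose that $V=\log(q_1/q_0)$ has oscillation at most $\omega$, where $\omega\ge3$. Then
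$$\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|_F^2\le8C_{\rm P}\big(1+\mathrm{KL}(q_1\|q_0)\log\omega\big).$$

*Proof.* For $s\in[0,1]$, the density $q_s\propto q_0^{1-s}q_1^s$ is log-concave. Let $\mu_s$ and $\Sigma_s$ be its mean and covariance, and put $v_s^2=\operatorname{Var}_{q_s}V$. Differentiation gives
$$\dot\Sigma_s=\mathbb E_{q_s}\big[(V-\mathbb E_{q_s}V)(y-\mu_s)(y-\mu_s)^\top\big].$$
Let $w=\Sigma_s^{-1/2}(y-\mu_s)$, and let $A$ be symmetric with $\|A\|_F=1$. Since $\mathbb E\|2Aw\|^2=4$, Cauchy–Schwarz and (F3) give
$$\langle A,\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\rangle=\operatorname{Cov}_{q_s}(V,w^\top Aw)\le2\sqrt{C_{\rm P}}\,v_s .$$
By (F4), the norm in the statement is at most $2\sqrt{C_{\rm P}}\int_0^1v_s\,ds$.

The function $\varphi(s)=\log\mathbb E_{q_0}\exp(sV)$ has $\varphi''(s)=v_s^2$ and $\varphi(0)=\varphi(1)=0$. Integration by parts gives $\int_0^1sv_s^2\,ds=\varphi'(1)=\mathrm{KL}(q_1\|q_0)$. Use $v_s\le\omega$ on $[0,1/\omega]$ and Cauchy–Schwarz on $[1/\omega,1]$ to obtain
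$$\int_0^1v_s\,ds\le1+\sqrt{\mathrm{KL}(q_1\|q_0)\log\omega}.$$
Squaring completes the proof. ∎

**Drift between anchors.** Let $x_0,\dots,x_n$ be the anchors so far, so that $n\le12N<2^H$. For $t\ge1$, write $p=p(t)$ and $\Delta_t=U_p-U_t+\delta$. Lemma 4.2 and (5) give

$$
\mathbb E_{\pi_t}\|\nabla f(x_t,y)-\nabla f(x_p,y)\|^2\le2L\Delta_t,\qquad\mathrm{KL}(\pi_t\|\pi_p)\le\Delta_t/\theta. \tag{8}
$$

Among indices $t$ with the same lowest nonzero binary digit, the intervals $(p(t),t]$ are disjoint. There are at most $H$ such classes, and $U_t$ decreases by at most $3\eta$ in total. Therefore

$$
\sum_{t=1}^n\Delta_t\le3H\eta+n\delta\le15H\eta. \tag{9}
$$

Also, at most $H$ applications of $p$ take any index to $0$. In what follows, $\Pi$ is the orthogonal projection onto $E^\perp$.

**Setting I.** We work in coordinates on the affine hull of $Y$. Write $\nabla f(x_t,y)=d_t+J_ty$, and let $\Sigma_t$ be the covariance of $\pi_t$. Let $E$ be spanned by the range of $J_0$ and, for each $t\ge1$, by the following two families.

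*(a) Changes in the Jacobian.* By (8), $\|(J_t-J_p)\Sigma_t^{1/2}\|_F^2\le2L\Delta_t$. Include the left singular vectors of this matrix whose squared singular value exceeds $2L\theta$. There are at most $\Delta_t/\theta$ of them.

*(b) Changes in the weights.* Apply Lemma B.1 with $\omega=3+4B/\theta$. The number of eigenvalues of $\Sigma_p^{-1/2}\Sigma_t\Sigma_p^{-1/2}$ that exceed $\mathrm e^{1/H}$ is at most
$$k_t=8C_{\rm P}H^2\big(1+(\Delta_t/\theta)\log\omega\big).$$
Hence $\Sigma_t\preceq\mathrm e^{1/H}\Sigma_p+Z_t$ for some $Z_t\succeq0$ of rank at most $k_t$. Include the range of $J_pZ_t$.

By (9), $\sum_t\Delta_t/\theta\le HN$. Since $m\le N$, and $H$, $C_{\rm P}$ and $\log\omega$ are all $O(\Lambda)$, we have $\dim E=O(N\Lambda^5)$.

Put $s_t=\|\Pi J_t\Sigma_t^{1/2}\|$. Then $s_0=0$, and the two families give
$$s_t\le\|\Pi J_p\Sigma_t^{1/2}\|+\|\Pi(J_t-J_p)\Sigma_t^{1/2}\|\le\mathrm e^{1/(2H)}s_p+\sqrt{2L\theta}.$$
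Iterating at most $H$ times yields $s_t\le H\sqrt{2\mathrm eL\theta}$.

Now let $x$ be a trial point at the anchor $x_t$. By (1),
$$e=\mathbb E_{\pi_x}[\nabla f(x,y)-\nabla f(x_t,y)]+J_t\big(\mathbb E_{\pi_x}y-\mathbb E_{\pi_t}y\big).$$
By (7), the first term has norm at most $2\sqrt{L\delta}$. For the second term, apply (F7) and (F2) to each centered linear functional of $\pi_t$-variance one. Together with (7), this gives $\|\mathbb E_{\pi_x}y-\mathbb E_{\pi_t}y\|_{\Sigma_t^{-1}}\le C$. Thus
$$\|\Pi e\|\le2\sqrt{L\delta}+Cs_t .$$
Since $\theta=100\delta$, we get $\|\Pi e\|^2=O(H^2L\delta)$. This is at most $\lambda\delta/8$ when $C_0$ is large enough.

**Setting II.** Let $M_t$ be the $d\times m$ matrix whose $j$th column is $\sqrt{\pi_{t,j}}\,\nabla\ell_j(x_t)$. Then $\|M_0\|_F\le G$. By (8) and (F7),
$$\|M_t-M_p\|_F\le\sqrt{2L\Delta_t}+G\|\sqrt{\pi_t}-\sqrt{\pi_p}\|\le\sqrt{2L\Delta_t}+G\sqrt{\Delta_t/\theta}.$$
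Together with (9), this gives
$$\|M_0\|_F^2+\sum_{t\ge1}\|M_t-M_{p(t)}\|_F^2\le Ns^2,\qquad s^2:=16H\delta\,(4L+2G^2/\theta).$$
Let $E$ be spanned by the left singular vectors of $M_0$ and of all the matrices $M_t-M_{p(t)}$ whose singular value exceeds $s$. Then $\dim E\le N$. Each $M_t$ is a sum of at most $H+1$ of these matrices, so $\|\Pi M_t\|\le(H+1)s$.

For a trial point $x$, put $\xi=\sqrt{\pi_x}-\sqrt{\pi_t}$. By (7) and (F7), $\|\xi\|^2\le2\delta/\theta$. Since $\pi_{x,j}-\pi_{t,j}=2\sqrt{\pi_{t,j}}\,\xi_j+\xi_j^2$,
$$e=\mathbb E_{\pi_x}[\nabla f(x,y)-\nabla f(x_t,y)]+2M_t\xi+\sum_j\xi_j^2\,\nabla\ell_j(x_t).$$
It follows that
$$\|\Pi e\|\le2\sqrt{L\delta}+2(H+1)s\sqrt{2\delta/\theta}+2G\delta/\theta .$$
Using $\delta\le\theta$, we get $\|\Pi e\|^2=O\big(H^3\delta(L+G^2\delta/\theta^2)\big)$. This is at most $\lambda\delta/8$ when $C_0$ is large enough. ∎

## C Proofs for Convergence

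### C.1 Proof of Lemma 4.4

For $u\in X$, convexity, (1) and the subgradient property of (4) give
$$f(u,\bar y)+r(u)\ge f(x,\bar y)+r(x)+\langle g,u-x\rangle .$$
The Model rule did not apply, so Lemma 4.1 gives $f(x,\bar y)-\psi(\bar y)\ge W_x(\bar y)-\eta/4\ge S(x)-\eta/4$. This proves the first claim.

Let $A=U_t-a(x_t)$. The subgradient property gives $A\ge b(\alpha)\ge0$. The Descent rule did not apply, so
$$\langle g,x-x_t\rangle=\Phi(x)-a(x_t)\ge A-\delta/4 .$$
By (4), $x-x_t=\alpha\big(\tau(z-x_t)-P^{-1}(g-e)\big)$. Substitute this identity and use $a(z)-U_t=\langle g,z-x_t\rangle-A$ to obtain
$$\tau\,(a(z)-U_t)\ge\frac{(1-\alpha\tau)A-\delta/4}{\alpha}+\langle g,P^{-1}(g-e)\rangle .$$

If $\alpha=1$, the fraction is at least $-\delta/4$. If $\alpha<1$, then $A\ge\delta$, and the fraction is nonnegative because $\tau\le1/2$. The Precondition rule did not apply, so
$$\langle g,P^{-1}(g-e)\rangle\ge\tfrac12\|g\|_{P^{-1}}^2-\tfrac12\|e\|_{P^{-1}}^2\ge\tfrac12\|g\|_{P^{-1}}^2-\delta/4 .$$
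Dividing by $\tau=4/N$ gives $a(z)\ge U_t-\eta/8+N\|g\|_{P^{-1}}^2/8$. If $a(u)\le U_t-\eta/4$, then
$$\langle g,z-u\rangle\ge\frac{\eta+N\|g\|_{P^{-1}}^2}{8}\ge\rho\|g\|_{P^{-1}} .$$
The middle expression is positive, so $g\ne0$. ∎

### C.2 Proof of Lemma 4.5

Consider any time at which the stage has not stopped. Lemma 4.1 bounds the number of Descent and Model steps. We bound the other two kinds of step, then the cost of an iteration, and finally the error of the output.

**Precondition steps.** Suppose that there have been $q$ of them. Each multiplies $\det P$ by $1+(2/\delta)\|e\|_{P^{-1}}^2>2$.

Let $E$ be given by Lemma 4.3, and let $k=\dim E$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks on $E$ and $E^\perp$. On $E$, use $\|e\|\le2G$. On $E^\perp$, use $\log\det(I+Z)\le\operatorname{tr}Z$ and Lemma 4.3. This gives
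$$q\log2\le\log\det(P/\lambda)\le k\log\Big(1+\frac{8qG^2}{\lambda\delta}\Big)+\frac q4 .$$
We have $k=O(N\Lambda^5)$ and $G^2/(\lambda\delta)\le e^{O(\Lambda)}$. Hence both $q$ and $\log\det(P/\lambda)$ are $O(N\Lambda^6)$.

**Cut steps.** Suppose that there have been $j\ge1$ cuts, with data $(g_i,z_i,a_i)$. The stopping test fails, so the minimax theorem provides $u\in X_R$ with $a_i(u)<U_t-\eta/4$ for all $i$. The anchor values only decrease, and $P$ only increases. Lemma 4.4 therefore gives $g_i\neq 0$ and $\langle g_i,z_i-u\rangle\ge\rho\|g_i\|_{P^{-1}}$ for the current $P$. It follows that
$$K\supseteq u+\mathcal W,\qquad\mathcal W=\{w:|\langle g_i,w\rangle|\le\rho\|g_i\|_{P^{-1}}\text{ for all }i\}.$$

Let $\gamma_0=\mathcal N(0,\sigma^2I)$ and $\gamma_P=\mathcal N(0,\sigma^2\lambda P^{-1})$. We use three estimates.

- Since $\mathcal W$ is symmetric, pairing $w$ with $-w$ gives $\gamma(u+\mathcal W)\ge\exp(-R^2/(2\sigma^2))\,\gamma_0(\mathcal W)$.
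- Since $P\succeq\lambda I$, comparing densities gives $\gamma_0(\mathcal W)\ge\det(P/\lambda)^{-1/2}\gamma_P(\mathcal W)$.
- Under $\gamma_P$, each slab has a half-width of two standard deviations. By (F5), $\gamma_P(\mathcal W)\ge0.95^j$.

Each cut passes through the current barycenter, so (F1) gives
$$(1-1/\mathrm e)^j\ge\gamma(K)\ge0.95^j\exp\big(-R^2/(2\sigma^2)\big)\det(P/\lambda)^{-1/2}.$$
Taking logarithms,
$$0.4\,j\le\frac{32\lambda R^2}{\eta N}+\frac12\log\det(P/\lambda).$$
In both settings $LR^2/\eta\le N^2$. In Setting II we also have $G^2R^2/\eta^2\le N^3$. Hence $\lambda R^2/(\eta N)=O(N\Lambda^5)$. Both $j$ and $\log(1/\gamma(K))$ are therefore $O(N\Lambda^6)$. In particular $\gamma(K)>0$, so the next barycenter is well defined.

**Cost of an iteration.** We show that each of the two searches takes $O(\Lambda)$ calls.

First, $\nabla S$ is Lipschitz on $X$ with constant $L_S=L+G^2/\theta$. In (1), the change in the integrand contributes $L$. The derivative due to the change in the measure is a covariance of two gradients divided by $\theta$, and contributes $G^2/\theta$.

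For the bisection, observe that $x(\alpha)$ is the proximal point of $x_t$, with step $\alpha$ and metric $P$, for the fixed convex function
$$u\mapsto\langle\nabla S(x_t)-\tau P(z-x_t),u\rangle+r(u)\quad\text{on }X .$$
This gives $\|x(\alpha)-x_t\|_P\le\alpha\beta$, where $\beta=(G+G_r)/\sqrt\lambda+\|z-x_t\|_P$. For $\alpha'<\alpha$, the resolvent identity and nonexpansiveness give
$$\|x(\alpha)-x(\alpha')\|_P\le(1-\alpha'/\alpha)\|x(\alpha)-x_t\|_P\le(\alpha-\alpha')\beta .$$
By (F7) applied to linear functions, $\|z-x_0\|\le\sigma\sqrt{2\log(1/\gamma(K))}$. Also $\|P\|\le\lambda+8qG^2/\delta$. So the function $b$ in (3) is Lipschitz with constant
$$(2G+L_SD)\,\beta/\sqrt\lambda\le e^{O(\Lambda)}\delta .$$
The bisection keeps $b<\delta$ at one endpoint and $b>2\delta$ at the other. It therefore ends within $O(\Lambda)$ steps.

For NewAnchor, put $s=\min\{1,\delta/(L_SD^2)\}$. Ternary search minimizes the convex function $\Phi$ on the segment to accuracy $s\delta/2$ in $O(\Lambda)$ calls. Let $x_t$ be the better of its output and $v$. Let $\zeta$ be the left side of the second inequality in (5). Comparing $x_t$ with $x_t+s(x_{p(t)}-x_t)$ gives
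$$-s\delta/2\le s\zeta+s^2L_SD^2/2 .$$
Hence $\zeta\ge-\delta$, as required.

The stage thus makes $O(N\Lambda^7)$ calls in total.

**Output.** For $u\in X_R$, concavity in $y$, Lemma 4.4, the stopping test and Lemma 4.1 give
$$\mathcal L(u,\hat y)\ge\sum_iw_i\mathcal L(u,\bar y_i)\ge\sum_iw_ia_i(u)-\frac\eta4\ge\Phi(\hat x)-\frac\eta2\ge\hat F(\hat x)-\eta .\qquad∎$$

### C.3 Proofs of Theorems 4.1 and 4.2 and Corollary 4.1

Start from any $x_0\in X$, with one tangent plane as the model. Then $\psi-\hat\psi\le2B$ on $Y$, so
$$\hat F(x_0)-F_\star\le2B+(G+G_r)D .$$
Run stages with $\eta=2^i\varepsilon$ for $i=i_0,\dots,0$. Here $i_0=O(\Lambda)$ is chosen, using this bound, so that the first stage is admissible. Each stage passes its point and its model to the next.

Without Assumption 2, take $R=D$, so that $X_R=X$. With Assumption 2, take $R=\min\{D,\sqrt{8\eta/\mu}\}$. In the second case, let $u$ minimize $\mathcal L(\cdot,\hat y)$ over $X_R$. Strong convexity, admissibility and Lemma 4.5 give
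$$\tfrac\mu2\|x_0-u\|^2\le\mathcal L(x_0,\hat y)-\mathcal L(u,\hat y)\le(F_\star+2\eta)-(F_\star-\eta)=3\eta .$$
So either $X_R=X$ or the ball constraint is inactive at $u$. In both cases $u$ minimizes $\mathcal L(\cdot,\hat y)$ over $X$.

Lemma 4.5 now gives
$$\hat F(\hat x)\le\min_X\mathcal L(\cdot,\hat y)+\eta\le F_\star+\eta .$$
The next stage is therefore admissible. Since $F\le\hat F$, the last stage has $\operatorname{Gap}(\hat x,\hat y)\le\varepsilon$.

There are $O(\Lambda)$ stages, each costing $O(N\Lambda^7)$ calls. In every stage, $LR^2/\eta\le LD^2/\varepsilon$ and $GR/\eta\le GD/\varepsilon$. Under Assumption 2, we also have $LR^2/\eta=O(1+\kappa)$ and $(GR/\eta)^2\le8G^2/(\mu\varepsilon)$. Substituting these bounds into $N$ for Setting I proves Theorem 4.1. Choosing the better of the two settings proves Theorem 4.2.

For Corollary 4.1, take $\psi=0$ and $Y=\{y\ge0:\|y\|_1\le M+1\}$. Then $L\le(M+2)L_0$ and
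$$F=\ell_0+r+(M+1)v,\qquad v=\max\{0,\ell_1,\dots,\ell_m\}.$$
Let OPT be the constrained optimum. The multiplier bound gives $\ell_0+r+Mv\ge\mathrm{OPT}$ on $X$, so $F_\star=\mathrm{OPT}$. A point with $F\le\mathrm{OPT}+\varepsilon$ therefore has $v\le\varepsilon$ and $\ell_0+r\le\mathrm{OPT}+\varepsilon$. ∎

## D Proof of Theorem 4.3

Center $X$ at the origin, and put $R=D/2$ and $n=T+1$. We let every query $(x_t,y_t)$ return both the forward and the backward answer, and we write $x_n$ for the output. We prove the two terms separately. The larger of the two bounds is at least half their sum.

**The smooth term.** Let $\beta=R/(2n^{3/2})$ and $G'=\min\{G,L\beta/4\}$. After seeing $x_t$, choose a unit vector $u_t$ orthogonal to $x_1,\dots,x_t$ and $u_1,\dots,u_{t-1}$. Let every loss equal
$$h(x)=\min_{x'}\Big\{\varphi(x')+\frac L2\|x'-x\|^2\Big\},\qquad\varphi(x)=G'\max_{1\le j\le n}\big(\langle u_j,x\rangle-j\beta\big).$$
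The function $h$ is convex, $L$-smooth and $G'$-Lipschitz, and $\varphi-G'\beta/8\le h\le\varphi$.

The inner minimizer lies within $G'/L\le\beta/4$ of $x$. Within that distance of $x_t$, every piece with $j>t$ lies strictly below piece $t$. The answer at time $t$ therefore depends only on $u_1,\dots,u_t$, so the construction is consistent.

We have $\varphi(x_n)\ge-G'n\beta$. At the point $-(R/\sqrt n)\sum_ju_j$, the value of $\varphi$ is $-G'(R/\sqrt n+\beta)$. Hence
$$\varepsilon\ge\frac{G'R}{2\sqrt n}=\min\Big\{\frac{GR}{2\sqrt n},\frac{LR^2}{16n^2}\Big\},$$
which gives the first term.

**The group term.** We may assume $n\le m/4$. Let $s=\sqrt{8n\log(2m)}$, and choose the vectors $u_t$ as above. Let $v_0\in\mathbb R^m$ be the all-ones vector, and let $v_n=0$.

For $1\le t<n$, consider the subspace orthogonal to $y_1,\dots,y_t$ and $v_0,\dots,v_{t-1}$. Its dimension is at least $m/2$. Let $w_t$ be a vertex of its intersection with $[-1,1]^m$. At least $m/2$ coordinates of $w_t$ equal $\pm1$, so the entries of $\tilde w_t=mw_t/\|w_t\|^2$ lie in $[-2,2]$.

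Choose the sign of $w_t$ to minimize $\sum_{i=1}^m\cosh\big(\zeta\sum_{j\le t}\tilde w_{j,i}\big)$, where $\zeta=\sqrt{\log(2m)/(2n)}$. Averaging over the two signs shows that this sum grows by a factor of at most $\exp(2\zeta^2)$ per step. Consequently $\|\sum_{t<n}\tilde w_t\|_\infty\le s$. Put $v_t=sw_t$, and define linear losses by
$$\ell(x)=Ax,\qquad A=\frac{G}{2s\sqrt n}\sum_{j=1}^n(v_{j-1}-v_j)u_j^\top .$$
Each row of $A$ has norm at most $G$. By orthogonality, $Ax_t$ and $A^\top y_t$ depend only on vectors chosen by time $t$.

At the point $-(R/\sqrt n)\sum_ju_j$, every loss equals $-GR/(2sn)$. On the other hand, consider
$$y=\sum_{j=0}^{n-1}\frac{v_j}{\|v_j\|^2}=\frac1m\Big(v_0+\frac1s\sum_{t=1}^{n-1}\tilde w_t\Big).$$
This vector is nonnegative and has $\langle y,v_j\rangle=1$ for $0\le j<n$. In particular, it lies in the simplex. Since $\langle u_n,x_n\rangle=0$, we have $\langle y,Ax_n\rangle=0$, and so $\max_j\ell_j(x_n)\ge0$. Therefore
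$$\varepsilon\ge\frac{GR}{2n\sqrt{8n\log(2m)}},$$
which gives the second term. ∎
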